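\documentclass{article}

\usepackage{amsfonts,amsthm,amsmath}
\usepackage[letterpaper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\head}{\operatorname{head}}

\title{Mixing Flows Against a Prophet: A Tight Bound for Unlabeled Graphs and a Nearly Additive Cost for Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study prophet inequalities in the graph-theoretic framework of Cristi and Oren. An agent walks from $s$ to $t$ in a directed acyclic graph whose nodes can be covered by $k$ paths. On arriving at a node, it learns the non-negative values of the edges leaving that node, and values at different nodes are independent. Each edge carries at most $d$ capacitated labels, and each labeled edge has an unlabeled parallel edge. Cristi and Oren showed that the agent can collect a $\frac{1}{k(d+2)}$ fraction of the expected value of the best feasible path in hindsight.

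We improve this guarantee in two ways. First, we obtain the ratio $\frac{1}{k(d+1)+1}$. Without labels this is $\frac1{k+1}$, which is optimal and closes the gap left open in their work. Second, we show that the losses due to width and to labels nearly add, instead of multiplying. With $D=d\log_2^5(2k)$, we obtain the ratio $1/(k+1+O(\sqrt{kD}+D))$, regardless of the size of the graph and the capacities. This is asymptotically optimal when $k\to\infty$ and $d=o(k/\log^5k)$, and it is always optimal up to a factor polylogarithmic in $k$ and $d$.
\end{abstract}

\section{Introduction}

A prophet inequality measures the cost of making decisions before the future is known. In the original problem, a decision maker (DM) sees independent non-negative values one at a time and may keep only one, deciding on the spot. The DM can secure half of the expected maximum, and in general no more \cite{KS78,SC84}. Cristi and Oren \cite{CO24} recast this problem as one of planning, where each decision moves the DM to a new state and so determines which opportunities it sees later. Their model includes leasing over time, switching between markets, and online matching. In this paper we find the best competitive ratio of their basic model exactly, and that of their full model up to polylogarithmic factors.

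\paragraph{Graph-Theoretic Framework.}
The DM walks from $s$ to $t$ in a directed acyclic graph and collects the values of the edges it uses. Values are non-negative, have known distributions, and are independent across nodes. The value of an edge is revealed when the DM arrives at its tail. Edges may carry labels, each of which can be used a limited number of times, and a labeled edge can always be replaced by an unlabeled parallel edge. The prophet knows all values and takes the best feasible path.

Two parameters describe an instance. The \emph{width} $k$ is the least number of $s,t$-paths that cover the nodes, and $d$ is the largest number of labels on an edge. The main theorem of \cite{CO24} is a $\frac{1}{k(d+2)}$-competitive algorithm. To our knowledge, no better guarantee was known for general graphs.

\paragraph{Results: A Tight Bound for Unlabeled Graphs.}
For $d=0$, Cristi and Oren place the optimal ratio between $\frac1{2k}$ and $\frac1{k+1}$. They reach $\frac{1}{k+1}$ for graphs composed of disjoint paths, and they ask whether a suitable path covering always achieves it, and whether one can be found efficiently. We give an algorithm with ratio
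\[
\frac{1}{k(d+1)+1}
\]
(Theorem~\ref{thm:first}). This is a strict improvement for every $k\ge2$ and $d\ge 0$, and for $d=0$ it is the optimal $\frac1{k+1}$. Any covering by $k$ paths works for our algorithm. For $d=0$ it needs only sample access to the distributions and runs in expected polynomial time.

The algorithm of \cite{CO24} commits to one covering path and returns to it after each deviation, so every path pays separately for its deviations. We treat the covering as a flow and add it to the flow defined by the prophet's random path. The DM follows the sum, and the deviations are paid for only once.

\paragraph{Results: A Nearly Additive Cost for Labels.}
Both bounds above lose a factor of order $kd$ when $d\geq 1$. Our main result shows that this product is not inherent in the problem. With $D=d\log_2^5(2k)$, we obtain the ratio
\[
\frac{1}{k+1+17\sqrt{kD}+80D}
\]
(Theorem~\ref{thm:main}). For fixed $d$ and growing $k$ this is $(1-o(1))/k$, so labels are asymptotically free. For $d=k$ it improves the guarantee from order $1/k^2$ to order $1/(k\log^5k)$. No algorithm can guarantee more than $\min\{\frac{1}{k+1},\frac{\log_2(d+2)}{d+1}\}$, so only polylogarithmic factors remain. The gain is asymptotic: for small $k$, Theorem~\ref{thm:first} is the better bound.

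The difficulty is that the DM's location is correlated with the labels it has spent. A node may be reached with probability only about $1/k$, and conditioning on reaching it can make a label $k$ times more likely to be exhausted. We counter this by adding independent samples of the prophet's path to the flow, a few with large weights and many with small weights. We prove that the resulting walk mixes well enough that the conditioning costs only a polylogarithmic factor.

\subsection{Related Work}

The closest work is \cite{CO24}, from which we take the model, the use of tentative edges, and the union bound over labels. These tools come from online contention resolution \cite{FSZ21}. In particular, accepting a tentative choice with probability inversely proportional to its availability appears in Alaei \cite{A14} and in Ezra, Feldman, Gravin and Tang \cite{EFGT22}.

When there are labels but no routing decisions, the dependence on $d$ is well studied. The ratio $\frac1{d+1}$ is achievable for auctions with bundles of at most $d$ items \cite{CCFPW23,MMZ24}, and MacRury, Nuti and Vondr\'ak \cite{MNV26} recently extended it to $d$-matchoids. Fotakis, Platanos and Tolias \cite{FPT26} showed that no ratio better than $O(\log d/d)$ is possible, even for single-minded buyers. In these problems the DM sees every arrival, so the correlation between location and labels does not occur. Merlis, Baudry and Perchet \cite{MBP24} study the value of foreseeing rewards in Markov decision processes, with a weaker online agent that does not see even the current rewards.

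Two of our ingredients have relatives elsewhere. Mixing a path distribution with covering paths is a standard way to explore in online shortest path problems \cite{GLLO07}. The symmetry argument in Section~\ref{sec:labels}, which leaves out one sample at a time, is a form of backwards analysis \cite{S93}.

\section{Model}

Let $G=(V,E)$ be a finite directed acyclic graph, possibly with parallel edges, in which every node lies on an $s,t$-path. Edge $e$ has a random value $w_e\ge0$ with finite mean. Write $w^u$ for the vector of values of the edges leaving $u$. The DM starts at $s$. At each node $u\neq t$ that it reaches, it observes $w^u$ and chooses an outgoing edge. We write $ALG$ for the total value collected and $OPT$ for the largest value of a feasible $s,t$-path. An algorithm is \emph{$\alpha$-competitive} if $\E(ALG)\ge\alpha\,\E(OPT)$.

\paragraph{Correlation.} The vectors $w^u$ are mutually independent and have known distributions. The coordinates of a single vector may depend on one another in any way.

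\paragraph{Edge Labels.} Edge $e$ has a set $L_e$ of at most $d$ labels, and $E(\ell)$ is the set of edges carrying label $\ell$. Label $\ell$ has an integer capacity $c_\ell\ge1$. A path is \emph{feasible} if it contains at most $c_\ell$ edges of $E(\ell)$ for every $\ell$. As in \cite{CO24}, each labeled edge has an unlabeled parallel edge, which we call its \emph{twin}. An unlabeled edge is its own twin.

\paragraph{Path Covering.} We fix $s,t$-paths $P_1,\dots,P_k$ that together visit every node. After replacing edges by their twins, we may assume that these paths are unlabeled.

\paragraph{Flows.} A \emph{flow} is a non-negative combination of $s,t$-paths, viewed as a vector indexed by edges. For a flow $y$, let $y_u$ be the total weight of the paths through node $u$. This is the outflow of $u$ if $u\ne t$, and its inflow if $u\ne s$. The \emph{size} of $y$ is $y_s$.

Let $Q(w)$ be the optimal feasible path for the values $w$, with ties broken by a fixed rule. A \emph{sample path} is an independent copy of $Q(w)$. The probabilities $x_e=\PP(e\in Q(w))$ form a flow $x$ of size $1$, and $\sum_{e\in E(\ell)}x_e\le c_\ell$ for every $\ell$.

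\paragraph{Tentative Edges.} For each $u\ne t$, combine the true vector $w^u$ with fresh samples for all other nodes, and compute the optimal path for these values. The \emph{tentative edge} $T_u$ is the edge by which this path leaves $u$. If the path avoids $u$, we set $T_u=\bot$. The pairs $(w^u,T_u)$ are mutually independent, and the DM can generate $T_u$ on arrival at $u$. The combined values have the same law as $w$. Hence, for every edge $e$ leaving $u$,
\[
\PP(T_u=e)=x_e,\qquad \E\big(w_e\one_{\{T_u=e\}}\big)=\E\big(w_e\one_{\{e\in Q(w)\}}\big).
\]

\begin{lemma}\label{lem:value}
Suppose that for every edge $e$, with tail $u$, there is an event $S_e$ of probability at least $\alpha$, independent of $(w^u,T_u)$, such that the algorithm takes $e$ whenever $S_e$ occurs and $T_u=e$. Then the algorithm is $\alpha$-competitive.
\end{lemma}
\begin{proof}
Since values are non-negative, and writing $u$ for the tail of $e$,
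\[
\E(ALG)\ge\sum_{e\in E}\PP(S_e)\,\E\big(w_e\one_{\{T_u=e\}}\big)\ge\alpha\sum_{e\in E}\E\big(w_e\one_{\{e\in Q(w)\}}\big)=\alpha\,\E(OPT).\qedhere
\]
\end{proof}

Throughout, $F_e$ denotes the event that the DM reaches the tail of $e$ with spare capacity in every label of $e$.

\section{General Graphs: Mixing the Prophet with a Path Covering}

This section proves our first improvement.

\begin{theorem}\label{thm:first}
Every instance of width at most $k$ with at most $d$ labels per edge admits an algorithm with
\[
\E(ALG)\ge\frac{1}{k(d+1)+1}\,\E(OPT).
\]
In particular, unlabeled graphs of width $k$ admit a $\frac{1}{k+1}$-competitive algorithm.
\end{theorem}

Let $z=P_1+\dots+P_k$, so that $z_u\ge1$ at every node. Let $y=x+(d+1)z$, a flow of size $W=k(d+1)+1$. We arrange for the DM to use each edge $e$ with probability $y_e/W$.

\paragraph{Algorithm.} We define the rule at each node in topological order. For an edge $e$ leaving $u$, the number $p(e)=\PP(F_e)$ depends only on the rules at earlier nodes. At $u$, if $T_u=e$ and every label of $e$ has spare capacity, the DM flips an independent coin with success probability $\frac{1}{Wp(e)}$. On success it \emph{accepts} $e$ and takes it. If no edge is accepted, the DM takes a \emph{default} edge, choosing each edge $f$ leaving $u$ with probability $z_f/z_u$. Default edges are unlabeled, so the resulting path is feasible.

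\begin{lemma}\label{lem:first}
For every edge $e$ we have $p(e)\ge1/W$, so the algorithm is well defined. Moreover, $e$ is accepted with probability $x_e/W$, and it is taken as a default edge with probability $(d+1)z_e/W$.
\end{lemma}
\begin{proof}
Let $e$ leave $u$, and assume the statement for all edges that leave earlier nodes. If $u\ne s$, summing over the edges entering $u$ shows that $u$ is reached with probability $y_u/W$. The same holds for $u=s$, since $y_s=W$.

A labeled edge is taken only when it is accepted. So the expected number of edges of $E(\ell)$ taken at earlier nodes is at most $\sum_{f\in E(\ell)}x_f/W\le c_\ell/W$. By Markov's inequality, these edges exhaust $\ell$ with probability at most $1/W$. Therefore
\[
p(e)\ge\frac{y_u}{W}-\frac{|L_e|}{W}\ge\frac{d+1}{W}-\frac dW=\frac1W.
\]
The event $F_e$ is independent of $T_u$, so $e$ is accepted with probability $p(e)\cdot x_e\cdot\frac1{Wp(e)}=x_e/W$. This applies to every edge leaving $u$. Thus the DM reaches $u$ and accepts nothing with probability $(y_u-x_u)/W=(d+1)z_u/W$. Multiplying by $z_e/z_u$ gives the last claim.
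\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
Flip the coin of each edge in advance, and let $S_e$ be the event that $F_e$ occurs and the coin of $e$ succeeds. This event has probability $1/W$. It is independent of $(w^u,T_u)$, where $u$ is the tail of $e$. Lemma~\ref{lem:value} now applies.
\end{proof}

\paragraph{Computation for Unlabeled Edges.} A minimum path covering can be found in polynomial time \cite{F56}. For $d=0$, a tentative edge or a sample path costs one draw of the values and one longest-path computation in an acyclic graph. The acceptance probability at $u$ is $1/(z_u+x_u)$, and this coin can be simulated exactly without knowing $x_u$, by a Bernoulli race \cite{DHKN17}.

Draw a uniform integer from $\{0,\dots,z_u\}$. Accept on $1$, and reject on any larger number. On $0$, draw a sample path, reject if it visits $u$, and otherwise start over. In each round the odds of accepting to rejecting are $1:(z_u-1+x_u)$, as required. The expected number of rounds is at most $2$. So with sample access to the distributions, the algorithm runs in expected polynomial time.

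\section{General Graphs with Edge Labels: A Nearly Additive Bound}\label{sec:labels}

We now turn to our main result.

\begin{theorem}\label{thm:main}
Let $D=d\log_2^5(2k)$. Every instance of width at most $k$ with at most $d$ labels per edge admits an algorithm with
\[
\E(ALG)\ge\frac{1}{k+1+17\sqrt{kD}+80D}\,\E(OPT).
\]
\end{theorem}

We first reduce the problem to constructing a random flow with small \emph{exposure}. We then give a simple construction that yields a ratio of order $1/(k+d\sqrt k)$, followed by the multi-level construction that proves the theorem. The section ends with upper bounds.

\subsection{From Flows to Algorithms}

Let $y$ be a flow with $y_u\ge1$ at every node. Its \emph{forward walk} leaves a node $u\ne t$ along an outgoing edge $e$ with probability $y_e/y_u$. For nodes $u$ and $v$, define
\[
\rho_v(u)=\frac{\PP(\text{the forward walk started at $u$ visits $v$})}{y_v},
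\]
where the starting node counts as visited.

A \emph{covering flow} is a random flow $z$ of deterministic size, with $z_u\ge1$ at every node, drawn independently of the values and the tentative edges. We say that it has \emph{exposure} at most $\sigma$ if
\[
\E\Big(\max_{u\in V(Q)}\rho_v(u)\Big)\le\sigma\qquad\text{for every node }v.
\]
Here $\rho_v$ is computed for $y=x+z$, the path $Q$ is a sample path independent of $z$, and $V(Q)$ is its node set. The expectation is over both $z$ and $Q$. Informally, small exposure means that wherever the prophet spends a label, a walk started there is not especially likely to pass through $v$.

\paragraph{Algorithm.} Draw a covering flow $z$ of exposure at most $\sigma$. Set $y=x+z$, $W=y_s$ and $\gamma=1/(1+2d\sigma)$. At node $u$, the DM chooses a \emph{guide edge} as follows.
\begin{enumerate}
\item With probability $1/y_u$, it \emph{probes} $u$.
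\item If it probes and $T_u\ne\bot$, the guide edge is $T_u$. In this case the edge is also \emph{marked} with probability $\gamma$.
\item Otherwise, the guide edge is $f$ with probability $z_f/z_u$, for each $f$ leaving $u$, and it is not marked.
\end{enumerate}
The DM takes the guide edge if it is marked and all its labels have spare capacity. Otherwise it takes the twin of the guide edge. Thus only marked edges consume capacity, and capacities never affect which nodes are visited.

\begin{lemma}\label{lem:reduction}
This algorithm is $\frac{1}{W(1+4d\sigma)}$-competitive.
\end{lemma}
\begin{proof}
Condition on $z$. The random choices at different nodes are then independent, and the guide edge at $u$ is $f$ with probability
\[
\frac{x_f}{y_u}+\Big(1-\frac{x_u}{y_u}\Big)\frac{z_f}{z_u}=\frac{y_f}{y_u}.
\]
So the guide edges form the forward walk of $y$. By induction in topological order, it visits $u$ with probability $y_u/W$. An edge $f$ leaving $u$ is therefore marked with probability $\frac{y_u}{W}\cdot\frac1{y_u}\cdot x_f\cdot\gamma=\gamma x_f/W$. Given that $f$ is marked, the walk continues from $\head(f)$ and visits $v$ with probability $y_v\rho_v(\head(f))$.

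Let $e$ leave $v$. If the DM reaches $v$ with label $\ell$ exhausted, then at least $c_\ell$ edges of $E(\ell)$ were marked on the way to $v$. By Markov's inequality, this has conditional probability at most
\begin{align*}
\frac1{c_\ell}\sum_{f\in E(\ell)}\frac{\gamma x_f}{W}\,y_v\rho_v(\head(f))
&=\frac{\gamma y_v}{W}\,\E\bigg(\frac1{c_\ell}\sum_{f\in Q\cap E(\ell)}\rho_v(\head(f))\,\bigg|\,z\bigg)\\
&\le\frac{\gamma y_v}{W}\,\E\Big(\max_{u\in V(Q)}\rho_v(u)\,\Big|\,z\Big),
\end{align*}
where the inequality holds because $Q$ is feasible. A union bound over $L_e$ gives
\[
\PP(F_e\mid z)\ge\frac{y_v}{W}\Big(1-\gamma d\,\E\Big(\max_{u\in V(Q)}\rho_v(u)\,\Big|\,z\Big)\Big).
\]

Flip the probing and marking coins in advance, and let $S_e$ be the event that $F_e$ occurs and both coins at $v$ succeed. This event is independent of $(w^v,T_v)$, and the DM takes $e$ if $S_e$ occurs and $T_v=e$. Since $\PP(S_e\mid z)=\PP(F_e\mid z)\cdot\gamma/y_v$, the factor $y_v$ cancels. Averaging over $z$,
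\[
\PP(S_e)\ge\frac{\gamma(1-\gamma d\sigma)}{W}=\frac{1+d\sigma}{W(1+2d\sigma)^2}\ge\frac1{W(1+4d\sigma)}.
\]
Lemma~\ref{lem:value} completes the proof.
\end{proof}

\subsection{One Level of Sample Paths}

To bound the exposure, fix a node $v$ and write $\rho=\rho_v$. The \emph{backward walk} of $y$ starts at $v$. From a node $u\ne s$, it moves to the tail of an incoming edge $e$, chosen with probability $y_e/y_u$. For any path $\pi$ from $u$ to $v$, multiplying the transition probabilities gives
\begin{equation}\label{eq:reverse}
y_u\,\PP(\text{the forward walk from $u$ follows $\pi$})=y_v\,\PP(\text{the backward walk follows $\pi$ in reverse}).
\end{equation}
Summing over $\pi$, we get
\begin{equation}\label{eq:density}
\rho(u)=\frac{\PP(\text{the backward walk visits }u)}{y_u}\le\frac1{y_u}\le1.
\end{equation}

For node sets $U$ and $A$, let $h(U,A)$ be the probability that the backward walk visits $U$ strictly before any visit to $A$. This quantity is non-decreasing in $U$ and non-increasing in $A$. In the first argument we identify a path with its node set, and a node with a singleton.

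We will repeatedly use the following \emph{locality} property. Suppose two flows differ only in the weights of paths whose nodes all lie in $U$. Then their backward walks have the same transition probabilities at every node outside $U$. So the two walks can be coupled to agree up to and including their first visit to $U$.

\begin{lemma}\label{lem:max}
For every node $u$ and every node set $A$,
\[
\rho(u)\le\frac{h(u,A)}{y_u}+\max_{a\in A}\rho(a),
\]
where an empty maximum is $0$.
\end{lemma}
\begin{proof}
By \eqref{eq:reverse}, the paths from $u$ to $v$ that contain no node of $A$ contribute exactly $h(u,A)/y_u$ to $\rho(u)$. To bound the other paths, stop the forward walk from $u$ at its first node $a\in A$. From there it visits $v$ with probability $y_v\rho(a)$. So these paths contribute at most $\max_{a\in A}\rho(a)$.
\end{proof}

The next lemma is not needed for Theorem~\ref{thm:main}, but it shows the main idea in its simplest form.

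\begin{lemma}\label{lem:one}
Let $Q_1,\dots,Q_r$ be independent sample paths. Then $z=\sum_{i=1}^kP_i+r\sum_{m=1}^rQ_m$ has exposure at most $2/r$.
\end{lemma}
\begin{proof}
Let $A=\bigcup_mV(Q_m)$. By \eqref{eq:density}, we have $\rho\le1/r$ on $A$. Lemma~\ref{lem:max} then gives $\max_{u\in V(Q)}\rho(u)\le h(Q,A)+1/r$. By locality, $h(Q,A)$ is the probability that the backward walk of the fixed flow $x+\sum_iP_i$ meets $Q$ strictly before each of $Q_1,\dots,Q_r$. These $r+1$ paths are exchangeable, and at most one of them is met strictly first. Hence $\E(h(Q,A))\le1/(r+1)$.
\end{proof}

With Lemma~\ref{lem:reduction}, this gives the ratio $1/\big((k+1+r^2)(1+8d/r)\big)$. For $r=\lceil\sqrt k\,\rceil$, it is $\Omega(1/(k+d\sqrt k))$.

\subsection{Many Levels of Sample Paths}

Lemma~\ref{lem:one} balances two needs. Sample paths should be heavy, so that $\rho$ is small on them, and numerous, so that the backward walk meets one soon. We now use all weights at once.

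Fix an integer $J\ge1$. Let $N=2^{J-1}$, and let $\theta_j=N/2^j$ for $0\le j\le J$. For $0\le j<J$, \emph{level $j$} consists of $2^j$ sample paths $Q_{j,m}$, each of weight $\theta_j$. All these paths are independent. Define
\begin{equation}\label{eq:flow}
z=\sum_{i=1}^kP_i+\sum_{j=0}^{J-1}\theta_j\sum_{m=1}^{2^j}Q_{j,m}.
\end{equation}
This is a covering flow of size $k+JN$.

\begin{lemma}\label{lem:many}
The flow \eqref{eq:flow} has exposure at most $4J^4/N$.
\end{lemma}

We keep $v$ fixed. A \emph{system} is a choice of the sample paths on all levels. It determines $y=x+z$, and hence $\rho$ and $h$.

\paragraph{Barriers.} A light sample path need not have small $\rho$. We therefore keep only those of its nodes that the backward walk rarely reaches before the nodes kept on heavier levels. Let $H_j$ be the set of nodes on the paths of level $j$. For $\varepsilon\ge0$, define
\[
A_0^\varepsilon=\emptyset,\qquad
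A_{j+1}^\varepsilon=A_j^\varepsilon\cup\big\{u\in H_j:\ h(u,A_j^\varepsilon)\le\varepsilon\theta_j\big\}\quad(0\le j<J).
\]
Two facts follow by induction on $j$. Since $h$ is non-increasing in its second argument,
\begin{equation}\label{eq:monotone}
A_j^\varepsilon\subseteq A_j^{\varepsilon'}\quad\text{whenever }\varepsilon\le\varepsilon'.
\end{equation}
Since $y_u\ge\theta_j$ on $H_j$, Lemma~\ref{lem:max} gives
\begin{equation}\label{eq:low}
\rho(u)\le j\varepsilon\quad\text{for every }u\in A_j^\varepsilon.
\end{equation}

\paragraph{Critical Paths.} Fix $\delta\ge1/N$, and define the \emph{barriers} $K_j=A_j^{2j\delta}$ for $0\le j\le J$. A path $Q$ \emph{passes test $j$} if
\[
h(Q,K_j)\le\delta\theta_j.
\]
Every path passes test $0$, because $\delta\theta_0\ge1$. For $0\le i<J$, a path is \emph{$i$-critical} if it passes tests $0,\dots,i$ and fails test $i+1$.

We will see that $\rho$ is small along any path that passes test $J$, so the task is to show that critical paths are rare. Unlike in Lemma~\ref{lem:one}, exchanging one sample path can change the barriers at nodes off that path. The parameter $2j\delta$ grows with $j$ in order to absorb this change.

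\begin{lemma}\label{lem:critical}
For each $0\le i<J$, a sample path independent of the system is $i$-critical with probability at most $\frac{2}{\delta N}$, over the choice of both the path and the system.
\end{lemma}
\begin{proof}
Let $r=2^i$, and list the new path together with the paths of level $i$ as $Q_0,\dots,Q_r$. For $0\le m\le r$, let \emph{system $m$} have all of these paths except $Q_m$ on level $i$, and the original paths on the other levels. We write $h_m$, $A_j^\varepsilon(m)$ and $K_j(m)$ for the objects of system $m$. Let
\[
I=\{m:\ Q_m\text{ is $i$-critical in system }m\}.
\]
By exchangeability, the probability in the lemma equals $\E(|I|)/(r+1)$. We fix all the paths and bound $|I|$. The main step is to show that
\begin{equation}\label{eq:claim}
V(Q_n)\subseteq K_{i+1}(m)\qquad\text{for all distinct }m,n\in I.
\end{equation}

Fix such $m$ and $n$, and put
\[
U=V(Q_m)\cup V(Q_n),\qquad B_j=A_j^{2i\delta}(n),\qquad C_j=A_j^{2(i+1)\delta}(m).
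\]
Note that $C_{i+1}=K_{i+1}(m)$. By locality, we can couple the backward walks of systems $m$ and $n$ to agree up to and including their first visit to $U$.

Suppose that $B_j\subseteq C_j$ for some $j\le i$. By \eqref{eq:monotone}, we have $K_j(m)\subseteq C_j$ and $K_j(n)\subseteq B_j\subseteq C_j$. The first node of $U$ visited by the coupled walks lies on $Q_m$ or on $Q_n$, and each of these paths passes test $j$ in its own system. Hence
\begin{equation}\label{eq:small}
h_m(U,C_j)\le h_m(Q_m,C_j)+h_n(Q_n,C_j)\le h_m(Q_m,K_j(m))+h_n(Q_n,K_j(n))\le2\delta\theta_j.
\end{equation}
If the walk of system $m$ reaches a node $u$ strictly before $C_j$, then either it meets $U$ strictly before $C_j$, or the two walks agree all the way to $u$. So for every node $u$,
\begin{equation}\label{eq:stable}
h_m(u,C_j)\le h_n(u,C_j)+h_m(U,C_j)\le h_n(u,B_j)+2\delta\theta_j.
\end{equation}

We now prove that $B_j\subseteq C_j$ for all $j\le i$, by induction. Both sets are empty for $j=0$. Assume the inclusion for some $j<i$, and let $u\in B_{j+1}\setminus B_j$. Then $u\in H_j$, a set that is the same in both systems, and $h_n(u,B_j)\le2i\delta\theta_j$. By \eqref{eq:stable}, we get $h_m(u,C_j)\le2(i+1)\delta\theta_j$. Thus $u\in C_{j+1}$, which completes the induction.

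In particular, \eqref{eq:small} holds for $j=i$. Every node $u$ of $Q_n$ lies on a level-$i$ path of system $m$, and it satisfies
\[
h_m(u,C_i)\le h_m(U,C_i)\le2\delta\theta_i\le2(i+1)\delta\theta_i.
\]
Hence $u\in C_{i+1}$, and \eqref{eq:claim} follows.

Finally, consider the flow that has all $r+1$ paths $Q_0,\dots,Q_r$ on level $i$, each with weight $\theta_i$, and is otherwise unchanged. For $m\in I$, let $R_m$ be the event that its backward walk visits $Q_m$ strictly before any visit to $K_{i+1}(m)$. This flow differs from that of system $m$ only in the weight of $Q_m$. Since $Q_m$ fails test $i+1$ in system $m$, locality gives
\[
\PP(R_m)=h_m(Q_m,K_{i+1}(m))>\delta\theta_{i+1}.
\]
By \eqref{eq:claim}, on $R_m$ the walk meets $Q_m$ strictly before every $Q_n$ with $n\in I\setminus\{m\}$. The events $R_m$ are therefore disjoint, and $|I|\le\frac{1}{\delta\theta_{i+1}}=\frac{2r}{\delta N}$. Dividing by $r+1$ proves the lemma.
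\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:many}]
Let $Q$ be a sample path independent of the system, and let $X=\max_{u\in V(Q)}\rho(u)$. Recall that $\theta_J=1/2$ and that $y_u\ge1$ everywhere. If $Q$ passes test $J$, then Lemma~\ref{lem:max} and \eqref{eq:low} give
\[
X\le h(Q,K_J)+\max_{a\in K_J}\rho(a)\le\frac\delta2+2J^2\delta\le\frac52J^2\delta.
\]
If $Q$ fails test $J$, then it is $i$-critical for some $i<J$. By Lemma~\ref{lem:critical},
\[
\PP\Big(X>\frac52J^2\delta\Big)\le\frac{2J}{\delta N}.
\]
For $0<\delta<1/N$ this bound is trivially true. Thus $\PP(X>\tau)\le5J^3/(\tau N)$ for every $\tau>0$. Since $X\le1$ by \eqref{eq:density},
\[
\E(X)\le\frac1N+\int_{1/N}^1\frac{5J^3}{\tau N}\,\mathrm{d}\tau=\frac{1+5J^3(J-1)\ln2}{N}\le\frac{4J^4}{N}.
\]
The node $v$ was arbitrary, and the flow \eqref{eq:flow} does not depend on it.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Tightness}

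\begin{proof}[Proof of Theorem~\ref{thm:main}]
The case $d=0$ is Theorem~\ref{thm:first}, so let $d\ge1$. By Lemmas~\ref{lem:reduction} and~\ref{lem:many}, for every $J\geq 1$ there is a $1/R$-competitive algorithm, where
\[
R=(k+1+JN)\Big(1+\frac{16dJ^4}{N}\Big)=k+1+JN+\frac{16(k+1)dJ^4}{N}+16dJ^5.
\]
Put $\Lambda=\log_2(2k)$ and $M=6\sqrt{kd\Lambda^3}$, so that $D=d\Lambda^5$. Choose $J$ so that $N$ is the largest power of two not exceeding $\min\{k,M\}$. Then $J\le\Lambda$ and $1/N\le2/k+2/M$. It follows that $JN\le6\sqrt{kD}$, that $16dJ^5\le16D$, and that
\[
\frac{16(k+1)dJ^4}{N}\le32kd\Lambda^4\Big(\frac2k+\frac2M\Big)\le64D+11\sqrt{kD}.
\]
Altogether, $R\le k+1+17\sqrt{kD}+80D$.
\end{proof}

Two examples show how close these guarantees are to optimal. The first is due to Cristi and Oren \cite{CO24}. The order of magnitude in the second is already known from \cite{FPT26}. We include a direct instance because correlation within a node allows a very short one.

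\begin{example}[Upper bound of $\frac1{k+1}$]\label{ex:k}
Join $s$ to $t$ by an edge of value $1$, and also by $k$ internally disjoint two-edge paths. On each of these paths the first edge has value $0$. The second independently has value $1/\varepsilon$ with probability $\varepsilon$, and $0$ otherwise. Every choice at $s$ is worth $1$ in expectation, while $\E(OPT)\to k+1$ as $\varepsilon\to0$.
\end{example}

\begin{example}[Upper bound of $\frac{\log_2(d+2)}{d+1}$ for width $1$]\label{ex:d}
Let $n=d+1$, and take nodes $s=1,2,\dots,n+1=t$. For each pair $i<j\le n$, create an independent fair bit $b_{ij}$ and two labels $(i,j,0)$ and $(i,j,1)$ of capacity $1$. From $j$ to $j+1$ there is an unlabeled edge of value $0$, and one more edge for each $g\in\{0,1\}^{\{1,\dots,n\}\setminus\{j\}}$. The edge for $g$ has the $d$ labels $(i,j,g_i)$ for $i<j$ and $(j,i,1-g_i)$ for $i>j$. Its value is $1$ if $g_i=b_{ij}$ for all $i<j$, and $0$ otherwise. Values at different nodes depend on disjoint sets of bits.

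The prophet sets every coordinate to the true bit of the corresponding pair and collects $n$. For the DM to score at both $i$ and $j>i$, it must have used the label $(i,j,1-b_{ij})$ at $i$, before learning $b_{ij}$. So if its score so far is $a$, it scores at the next node with conditional probability at most $2^{-a}$. The expectation of $2^{a}$ thus grows by at most $1$ per node, and $\E(2^{ALG})\le n+1$. Jensen's inequality gives $\E(ALG)\le\log_2(d+2)$.
\end{example}

Combining the two theorems with the two examples gives the following.

\begin{corollary}
Let $\alpha(k,d)$ be the best competitive ratio achievable on all instances of width at most $k$ with at most $d$ labels per edge. Then
\[
\max\Big\{k+1,\ \frac{d+1}{\log_2(d+2)}\Big\}\le\frac1{\alpha(k,d)}\le O\big(k+d\log^5(2k)\big).
\]
Moreover, $\alpha(k,0)=\frac1{k+1}$, and $k\,\alpha(k,d)\to1$ when $k\to\infty$ with $d=o(k/\log^5k)$.
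\end{corollary}

\section{Discussion}

Following a mixture of flows gives the exact competitive ratio for unlabeled graphs. With labels, it shows that the loss is $k+d$ up to polylogarithmic factors. Several questions remain.
\begin{itemize}
\item Removing the logarithms: Is $1/\alpha(k,d)=O(k+d)$? We have not optimized the exponent $5$, and we do not know whether any factor growing with $k$ must multiply $d$.
\item Small parameters: For $k=1$, Theorem~\ref{thm:first} gives the same ratio $\frac1{d+2}$ as \cite{CO24}. In particular, we do not narrow their bounds $\frac13\le\alpha(1,1)\le\frac49$.
\item Computation with labels: Our algorithms, like those of \cite{CO24}, sample optimal feasible paths, which is computationally hard with general labels. The proofs use only that $Q(w)$ is feasible, so they give the same guarantees relative to any offline approximation algorithm. Can a nearly additive guarantee against the prophet itself be achieved in polynomial time?
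\end{itemize}

\end{document}
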